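\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\LARGE \bf A Short Proof of a Corrected Separation Principle for Control Contraction Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manchester and Slotine stated a separation principle for controllers and observers built from contraction metrics. Read globally and without further hypotheses, it is false. We give a short, self-contained proof of a corrected statement. The contraction inequality is applied to the state estimate instead of the plant state, so no regularity of the geodesic feedback is needed. The original closed loop, with state- and time-dependent metrics, is locally exponentially stable if the data are uniform in time near the target. It is globally exponentially stable if the observer has bounded gain and converges exponentially from every initial state. Two planar examples show that none of these three provisos can be omitted. We prove the required observer convergence when its metric is state-independent and its multiplier depends only on the output and time.
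\end{abstract}

\section{Introduction}

For a nonlinear plant, a stabilizing state feedback may stop working when it is fed an estimate of the state, even an exponentially convergent one \cite{kkk}. Local and semiglobal separation results are classical \cite{vidyasagar}, \cite{teel}, while global ones face genuine obstructions \cite{mazenc}.

Contraction analysis \cite{lohmiller} leads to design conditions in the form of pointwise linear matrix inequalities, both for controllers, through control contraction metrics (CCMs) \cite{ccm}, and for observers \cite{duality}, \cite{sp1}. The main theorem of Manchester and Slotine \cite[Thm.~5]{ms} asserts that the two designs together give an exponentially stable closed loop.

Their argument regards the plant as a state-feedback loop disturbed by $B(k(\hat x)-k(x))$, where $k$ is the feedback and $\hat x$ the estimate. It applies an input-to-state bound twice, with a compactness step in between, and relies on smoothness of $k$. But $k$ is an integral along a minimal geodesic and may jump at the cut locus \cite{ccm}. Later work keeps this decomposition. Chou et al.\ \cite{chou} assume a Lipschitz bound on the control error over a region. The simplest proof we know, by Gokhale et al.\ \cite[Thm.~3]{gokhale}, assumes contraction in fixed norms and a globally Lipschitz $k$, and so does not cover general CCM feedback.

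We use the fact that the \emph{estimate} is under exact state feedback, disturbed only by the observer's correction term. One application of the input-to-state bound then suffices, and $k$ is never compared at two points. This viewpoint is familiar from linear theory, and Andrieu and Praly \cite{andrieu} call it the indirect approach. Our contribution is to carry it out for the construction of \cite{ms} and to identify the hypotheses that construction needs.

We do not prove the unrestricted global statement, because Section~\ref{sec:ex} refutes it. For the construction of \cite{ms} we prove local exponential stability under a uniformity condition, which is automatic for time-invariant data and a bounded target. We prove global exponential stability when the observer gain is bounded and the observer converges exponentially. Observer convergence is quoted in \cite[Thm.~3]{ms} as a general fact, but it too can fail, and we prove it in the cases stated below. Section~\ref{sec:const} modifies the design for constant metrics so as to allow unbounded multipliers.

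\section{Preliminaries}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,t)+B(t)u,\qquad y=C(t)x,
\end{equation}
with $x\in\RR^n$, $t\ge0$, $f$ smooth and $A=\partial f/\partial x$. Fix a target solution $(x^\star,u^\star)$ on $[0,\infty)$, which need not be bounded. The functions $B,C,u^\star$ are measurable and locally bounded. A prime denotes transposition, and $|\cdot|$ is the Euclidean norm or its induced matrix norm.

All our controllers have the form
\begin{equation}\label{eq:loop}
u=k(\hat x,t),\qquad \dot{\hat x}=f(\hat x,t)+B(t)u+\ell,
\end{equation}
where $\ell$ is the observer's correction term. Put
\[
\tilde x=\hat x-x,\qquad \Delta=|\hat x-x^\star|+|\tilde x|\ \ge\ |x-x^\star| .
\]
The loop is \emph{globally exponentially stable} with rate $\mu>0$ if, for some $N$, every solution satisfies
\begin{equation}\label{eq:goal}
\Delta(t)\le Ne^{-\mu t}\Delta(0).
\end{equation}
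It is \emph{locally} so if this holds whenever $\Delta(0)$ is small enough. With $\hat x(0)=x^\star(0)$, \eqref{eq:goal} gives the properties asked for in \cite{ms}: $|x(t)-x^\star(t)|\le Ne^{-\mu t}|x(0)-x^\star(0)|$, and $\hat x$ is bounded if $x^\star$ is.

Solutions are locally absolutely continuous and satisfy the equations almost everywhere. Where a shortest path is not unique, any choice is allowed. Our estimates hold on the whole interval of definition of a solution, so they exclude finite escape. As in \cite{ms}, we do not study local existence. It follows from Carath\'eodory's theorem when $k$ and $\ell$ are continuous in the states, as they are for state-independent metrics.

\section{Control Contraction Metrics}

Throughout, $W_c(x,t)$ is a smooth symmetric matrix and $\rho_c(x,t)\ge0$ a smooth scalar satisfying, for all $x,u,t$,
\begin{align}
\alpha_1I\le W_c&\le\alpha_2I,\label{eq:bounds}\\
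-\dot W_c+AW_c+W_cA'-\rho_cBB'&\le-2\lambda W_c .\label{eq:ccm}
\end{align}
Here $\alpha_1,\lambda>0$, and a dot on a matrix function is its total derivative along $\dot x=f+Bu$. We write $\chi=\sqrt{\alpha_2/\alpha_1}$ and fix any rate $\mu\in(0,\lambda)$.

Let $M=W_c^{-1}$ and $K=-\frac12\rho_cB'M$. Multiplying \eqref{eq:ccm} by $M$ on both sides gives
\begin{equation}\label{eq:M}
\dot M+(A+BK)'M+M(A+BK)\le-2\lambda M .
\end{equation}
The Riemannian distance $d$ of $M(\cdot,t)$ satisfies
\begin{equation}\label{eq:equiv}
|z_1-z_2|/\sqrt{\alpha_2}\le d(z_1,z_2,t)\le|z_1-z_2|/\sqrt{\alpha_1},
\end{equation}
so it is complete. By the Hopf--Rinow theorem, any two points of a complete connected Riemannian manifold are joined by a smooth shortest path of constant speed. Let $\gamma:[0,1]\to\RR^n$ be such a path from $x^\star(t)$ to $z$, with tangent $\gamma_s$. The feedback of \cite{ms} is
\begin{equation}\label{eq:k}
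k(z,t)=u^\star(t)+\int_0^1K(\gamma(s),t)\gamma_s(s)\,ds .
\end{equation}

\section{Observer Contraction Metrics}

We also assume throughout a smooth symmetric $W_o(x,t)$ with the bounds \eqref{eq:bounds}, and a smooth $\rho_o(x,t)\ge0$, such that
\begin{equation}\label{eq:ocm}
\dot W_o+A'W_o+W_oA-\rho_oC'C\le-2\lambda W_o
\end{equation}
for all $x,u,t$. In terms of the \emph{observer gain} $G=\frac12\rho_oW_o^{-1}C'C$, this reads
\begin{equation}\label{eq:G}
\dot W_o+(A-G)'W_o+W_o(A-G)\le-2\lambda W_o .
\end{equation}

\subsection{Construction and Convergence of the Observer}

Let $\sigma:[0,1]\to\RR^n$ be a shortest path, in the metric $W_o(\cdot,t)$, from $\hat x$ to the closed set $\{z:Cz=y\}$. The observer of \cite{ms} is \eqref{eq:loop} with
\begin{equation}\label{eq:ell}
\ell=\int_0^1G(\sigma(s),t)\sigma_s(s)\,ds .
\end{equation}
(The formula printed there omits $Bu$. We restore it, since otherwise $\hat x=x$ is not preserved.)

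The segment from $\hat x$ to $x$ competes with $\sigma$. By \eqref{eq:bounds}, the Euclidean length of $\sigma$ is therefore at most $\chi|\tilde x|$, and
\begin{equation}\label{eq:ellbound}
|\ell|\le\chi|\tilde x|\,\max_s|G(\sigma(s),t)| .
\end{equation}

For local statements we use the following condition.

\smallskip\noindent
\textbf{(U)} There are $r,g>0$ such that, for every $t$, on the ball $|z-x^\star(t)|\le r$ we have $|G(z,t)|\le g$, and both $A(\cdot,t)$ and $G(\cdot,t)$ are Lipschitz with constant $g$.

\smallskip\noindent
By smoothness, (U) holds whenever $x^\star$ is bounded and $f,C,W_o,\rho_o$ do not depend on $t$.

\begin{theorem}\label{thm:obs}
The observer \eqref{eq:ell} has the following properties, for any input $u$.

(i) Under (U) there is $\varepsilon>0$ such that, on any interval $[0,T]$ where $\Delta\le\varepsilon$,
\[
|\tilde x(t)|\le\chi e^{-\mu t}|\tilde x(0)|,\qquad |\ell|\le\chi g|\tilde x| .
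\]

(ii) If $W_o$ is independent of $x$ and $\rho_o$ depends on $x$ only through $Cx$, then $|\tilde x(t)|\le\chi e^{-\lambda t}|\tilde x(0)|$ along every solution.
\end{theorem}

\begin{proof}
Let $V=\tilde x'W_o(x,t)\tilde x$, and note that $\dot{\tilde x}=f(\hat x,t)-f(x,t)+\ell$.

(i) Take $\varepsilon=\min\{r/\chi,\ (\lambda-\mu)/(3g\chi^4)\}$. Then $x$ and the whole of $\sigma$ lie in the ball of (U), and \eqref{eq:ellbound} bounds $\ell$. Since $C\sigma(1)=Cx$, freezing $G$ at $x$ in \eqref{eq:ell} gives exactly $-G(x,t)\tilde x$. Since $|\sigma(s)-x|\le2\chi|\tilde x|$, the error in doing so is at most $2g\chi^2|\tilde x|^2$. Linearizing $f$ costs at most $g|\tilde x|^2$, so
\[
|\dot{\tilde x}-(A-G)(x,t)\tilde x|\le3g\chi^2|\tilde x|^2 .
\]
By \eqref{eq:G}, $\dot V\le-2(\lambda-3g\chi^4|\tilde x|)V\le-2\mu V$.

(ii) Now $\sigma$ is a segment and $C\sigma(s)=C(\hat x-s\tilde x)$. The integrand in \eqref{eq:ell} depends on the path only through $C\sigma$, so
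\[
\dot{\tilde x}=\int_0^1(A-G)(\hat x-s\tilde x,t)\,\tilde x\,ds .
\]
By \eqref{eq:G}, $\dot V\le-2\lambda V$.
\end{proof}

Part (i) is a standard linearization argument; see \cite{sp2} for local convergence of a related Riemannian observer. It does not use the geodesic convexity of output level sets assumed in \cite{ms}.

\section{Separation of the Two Designs}

We begin with the input-to-state bound. It is a version of \cite[Thm.~4]{ms}; see also \cite{singh}. The proof deforms a shortest path, as is usual in contraction analysis \cite{lohmiller}, \cite{ccm}, and accounts for the disturbance by the triangle inequality alone.

\begin{theorem}\label{thm:iss}
If $\dot z=f(z,t)+Bk(z,t)+w$ with $w$ locally integrable, then
\begin{align*}
|z(t)-x^\star(t)|\le{}&\chi e^{-\lambda t}|z(0)-x^\star(0)|\\
&+\chi\int_0^te^{-\lambda(t-\tau)}|w(\tau)|\,d\tau .
\end{align*}
\end{theorem}

\begin{proof}
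The distance $d$ is Lipschitz in its endpoints by \eqref{eq:equiv}. It is locally Lipschitz in $t$, because $M$ is smooth and shortest paths with bounded endpoints stay in a bounded set. Hence $D(t)=d(x^\star(t),z(t),t)$ is locally absolutely continuous.

Fix a time $t$ at which $\dot D$ exists and the equations for $z$ and $x^\star$ hold. Let $\gamma$ be the path used in \eqref{eq:k} at that time, and put
\[
v(s)=f(\gamma(s),t)+B\Big(u^\star+\int_0^sK(\gamma(\nu),t)\gamma_s(\nu)\,d\nu\Big).
\]
Then $v(0)=\dot x^\star$, $v(1)=\dot z-w$ and $v_s=(A+BK)\gamma_s$. The energy of the path $\gamma+hv$ at time $t+h$ is
\[
E(h)=\int_0^1(\gamma_s+hv_s)'M(\gamma+hv,t+h)(\gamma_s+hv_s)\,ds .
\]
We have $E(0)=D(t)^2$. Since \eqref{eq:M} holds for every input, $\frac{dE}{dh}(0)\le-2\lambda E(0)$. So as $h\downarrow0$ this path has length at most
\[
\sqrt{E(h)}\le(1-\lambda h)D(t)+o(h).
\]
This includes the case $D(t)=0$, where $E\equiv0$.

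The ends of the path are within Euclidean distance $o(h)$ of $x^\star(t+h)$ and $h|w|+o(h)$ of $z(t+h)$. The triangle inequality and \eqref{eq:equiv} give
\[
\dot D\le-\lambda D+|w|/\sqrt{\alpha_1}.
\]
Integrate, and use \eqref{eq:equiv} again.
\end{proof}

The main result follows by taking $z=\hat x$.

\begin{theorem}\label{thm:main}
Consider the loop \eqref{eq:sys}, \eqref{eq:loop} with the feedback \eqref{eq:k}.

(a) Let $\ell$ be any correction term. If a solution satisfies
\begin{equation}\label{eq:hyp}
|\tilde x(t)|\le ce^{-\mu t}|\tilde x(0)|,\qquad|\ell|\le b|\tilde x|
\end{equation}
on $[0,T]$, then it satisfies \eqref{eq:goal} there, with
\[
N=\chi+c+\chi bc/(\lambda-\mu).
\]

(b) With the observer \eqref{eq:ell} and under (U), the loop is locally exponentially stable with rate $\mu$.

(c) With the observer \eqref{eq:ell}, suppose that $G$ is bounded and that, for some $c$, the first inequality in \eqref{eq:hyp} holds along all solutions. Then the loop is globally exponentially stable with rate $\mu$. That inequality is automatic in the case of Theorem~\ref{thm:obs}(ii).
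\end{theorem}

\begin{proof}
(a) By \eqref{eq:loop}, Theorem~\ref{thm:iss} applies with $z=\hat x$ and $w=\ell$. Since $|\ell(\tau)|\le bce^{-\mu\tau}\Delta(0)$, it gives
\[
|\hat x(t)-x^\star(t)|\le\chi\Big(1+\frac{bc}{\lambda-\mu}\Big)e^{-\mu t}\Delta(0).
\]
Add the bound on $|\tilde x(t)|$.

(b) By Theorem~\ref{thm:obs}(i) and (a), \eqref{eq:goal} holds with a fixed $N$ for as long as $\Delta\le\varepsilon$. If $\Delta(0)<\varepsilon/N$, then $\Delta$ can never reach $\varepsilon$.

(c) By \eqref{eq:ellbound}, part (a) applies with $b=\chi\sup|G|$.
\end{proof}

No bound on $\rho_c$ or $B$ and no continuity of $k$ has been used. In particular, suppose that $W_o$ is independent of $x$ and that $\rho_o$ and $C$ are bounded. Replacing $\rho_o$ by its supremum preserves \eqref{eq:ocm}, and the resulting observer gives global exponential stability with \emph{every} CCM controller \eqref{eq:k}.

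The argument in \cite{ms} takes a bounded target and an exponentially convergent observer, and asserts that $B(k(\hat x,t)-k(x,t))$ is bounded. Section~\ref{sec:escape} shows that this assertion can fail. Where it holds, Theorem~\ref{thm:iss} with $z=x$ bounds the solution. Part (a) then recovers exponential convergence, provided $G$ is bounded on bounded sets uniformly in $t$.

\section{A Global Design for Constant Metrics}\label{sec:const}

This section is not needed for Theorem~\ref{thm:main}. The computations in \cite{ms} use constant metrics and polynomial multipliers, for which $G$ is typically unbounded. A change of design handles this case.

Let $W_o$ and $C$ be independent of $x$ and $t$, and let $P$ be the $W_o$-orthogonal projection onto $\ker C$. Then $I-P=HC$ for some matrix $H$. We use the reduced-order observer of \cite[Thm.~5]{duality}, written as
\begin{equation}\label{eq:red}
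\hat x=Hy+\zeta,\qquad\dot\zeta=P\big(f(\hat x,t)+Bu\big),
\end{equation}
with $\zeta(0)\in\ker C$. The choice $\zeta(0)=Px^\star(0)$ gives $\Delta(0)\le2\chi|x(0)-x^\star(0)|$.

\begin{theorem}\label{thm:const}
Let $W_o$ and $C$ be constant, and use the feedback \eqref{eq:k} with the observer \eqref{eq:red}.

(a) If $CA$ is bounded, the loop is globally exponentially stable with rate $\mu$.

(b) Suppose instead that $W_c$ and $B$ are constant, and that $A$ is bounded on each tube $\{(z,t):|z-x^\star(t)|\le r\}$. Then $\rho_c$ can be enlarged so that every solution satisfies \eqref{eq:goal}, with $N$ depending on the solution only through an upper bound for $\Delta(0)$.
\end{theorem}

The tube condition is automatic for time-invariant $f$ and a bounded target. Part (b) uses the standard device of dominating a nonlinearity by feedback \cite{kkk}.

\begin{proof}
We have $\tilde x=\zeta-Px\in\ker C$ and $\dot{\tilde x}=P\bar A\tilde x$, where $\bar A=\int_0^1A(x+s\tilde x,t)\,ds$. By \eqref{eq:ocm},
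\[
\tilde x'W_o\dot{\tilde x}=\tilde x'W_o\bar A\tilde x\le-\lambda\tilde x'W_o\tilde x,
\]
so $|\tilde x(t)|\le\chi e^{-\lambda t}|\tilde x(0)|$. Also, $\hat x$ satisfies \eqref{eq:loop} with $\ell=-HC\bar A\tilde x$. Theorem~\ref{thm:main}(a) now proves (a). It also proves (b), once $|x-x^\star|$ is bounded in terms of $\Delta(0)$.

To obtain that bound, write $\|z\|^2=z'Mz$ and
\[
F(r)=\sup_{t\ge0,\ \|z\|\le r}\|f(x^\star(t)+z,t)-f(x^\star(t),t)\|<\infty .
\]
Enlarge $\rho_c$ to a smooth function with $\rho_c(z,t)\ge4F(4\|z-x^\star(t)\|)$. This preserves \eqref{eq:ccm}. Geodesics are segments, so $u=u^\star-\kappa B'M(\hat x-x^\star)$ for a scalar $\kappa$. The half $s\ge\frac12$ of the integral \eqref{eq:k} shows that $\kappa\ge F(2\|\hat x-x^\star\|)$.

Split $x-x^\star=\xi+\eta$ with $\xi\in\operatorname{im}B$ and $B'M\eta=0$. Since $B'M$ is injective on $\operatorname{im}B$, there are constants $c_1,c_2>0$ with
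\[
\tfrac12\tfrac{d}{dt}\|\xi\|^2\le\|\xi\|\big[F(\|x-x^\star\|)-\kappa(c_1\|\xi\|-c_2\|\tilde x\|)\big].
\]
We know that $\|\tilde x\|\le R_0:=\chi\Delta(0)/\sqrt{\alpha_1}$, and also $\|\xi(0)\|\le R_0$. Let $R=\max\{2R_0,(1+c_2R_0)/c_1\}$. If $\|\xi\|\ge R$, then $\|x-x^\star\|\ge2\|\tilde x\|$, hence $\|x-x^\star\|\le2\|\hat x-x^\star\|$, and the bracket is nonpositive. Thus $\|\xi\|\le R$ at all times.

Finally, split $f(x,t)-f(x^\star,t)$ at the point $x^\star+\xi$. Since $B'M\eta=0$, \eqref{eq:M} gives $\eta'MA\eta\le-\lambda\|\eta\|^2$ at every point, and so
\[
\tfrac12\tfrac{d}{dt}\|\eta\|^2\le-\lambda\|\eta\|^2+\|\eta\|F(R).
\]
Therefore $\|\eta\|\le\max\{R_0,F(R)/\lambda\}$.
\end{proof}

\section{Counterexamples and an Application}\label{sec:ex}

Both counterexamples are planar and use the feedback \eqref{eq:k} and observer \eqref{eq:ell}. In both,
\[
B=C'=[1,\ 0]',\quad W_c=W_o=I,\quad\lambda=\tfrac12,\quad A_{22}=-1,
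\]
and the target is $x^\star=0$, $u^\star=0$. The output level sets are lines, hence geodesically convex. By a Schur complement, each of \eqref{eq:ccm} and \eqref{eq:ocm} is equivalent to
\begin{equation}\label{eq:schur}
\rho\ge1+2A_{11}+(A_{12}+A_{21})^2
\end{equation}
for its multiplier. The correction term is
\[
\ell_1=\tfrac12\int_{\hat x_1}^{x_1}\rho_o(s,\hat x_2,t)\,ds,\qquad\ell_2=0 .
\]

\subsection{Finite Escape with a Convergent Observer}\label{sec:escape}

This example adapts the familiar finite-escape mechanism of certainty-equivalence control \cite{kkk}. For $\beta\ge0$ take
\begin{align*}
\dot x_1&=e^{\beta t}x_1^2\sin^2x_2+u,\qquad\dot x_2=-x_2,\\
\rho_c&=1+8e^{2\beta t}(1+x_1^4)\sin^2x_2,\\
\rho_o&=1+8e^{2\beta t}(1+x_1^4).
\end{align*}
The right side of \eqref{eq:schur} is at most $1+4e^{2\beta t}(|x_1|+x_1^4)\sin^2x_2$, so both multipliers are admissible. By Theorem~\ref{thm:obs}(ii), the estimation error decays exponentially along every solution.

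Start from $\hat x(0)=0$ and $x_1(0),x_2(0)>0$. Then $\hat x_2\equiv0$, so $\rho_c=1$ along $\gamma$ and $u=-\hat x_1/2$. Moreover $\dot{\tilde x}_1\le\ell_1=-\kappa(t)\tilde x_1$ for a continuous function $\kappa$, so $\tilde x_1$ stays negative and $u\ge-x_1/2$. Hence $\theta=e^{t/2}x_1$ satisfies
\[
\dot\theta\ge j(t)\theta^2,\qquad j(t)=e^{(\beta-1/2)t}\sin^2\big(x_2(0)e^{-t}\big).
\]
It follows that $0<1/\theta(t)\le1/x_1(0)-\int_0^tj$. The solution therefore escapes in finite time whenever $x_1(0)\int_0^\infty j>1$.

For $\beta=0$ the data are time-invariant, and escape occurs for large $x_1(0)$. So \cite[Thm.~5]{ms} is false as a global statement even when the observer converges, and the bound on $G$ cannot be omitted from Theorem~\ref{thm:main}(c).

For $\beta=3$ the integral diverges, and escape occurs from arbitrarily small initial states. So (U) cannot be omitted from Theorem~\ref{thm:main}(b).

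\subsection{A Spurious Equilibrium with Bounded Gains}

Let $q:\RR\to\RR$ be smooth, with slope in $[0,2]$, $q=0$ on $(-\infty,1]$ and $q(6)=5$. Take
\begin{align*}
\dot x_1&=q(x_2)+u,&\dot x_2&=x_1-x_2,\\
\rho_c&=10,&\rho_o&=1+(1+dq/dx_2)^2\le10 .
\end{align*}
Then \eqref{eq:schur} holds, $G$ is bounded and $u=-5\hat x_1$. At $x=[6,\ 6]'$, $\hat x=[1,\ 1]'$ we have $u=-5$ and $\ell_1=5$, so $\dot x=\dot{\hat x}=0$.

Thus \eqref{eq:ocm} and geodesic convexity do not make the observer \eqref{eq:ell} converge, contrary to \cite[Thm.~3]{ms}. The convergence hypothesis cannot be omitted from Theorem~\ref{thm:main}(c).

\subsection{The Jet Engine Model}

The Moore--Greitzer model studied in \cite{ms} is
\[
\dot\phi=-\psi-\tfrac32\phi^2-\tfrac12\phi^3,\qquad\dot\psi=\phi+u,\qquad y=\psi .
\]
Put $a=-3\phi-\frac32\phi^2\le\frac32$. Take $\lambda=1$, $\rho_c=\rho_o=26+9(a-1)^2$ and
\[
W_c=\begin{bmatrix}1&3\\3&10\end{bmatrix},\qquad W_o=\begin{bmatrix}1&-3\\-3&10\end{bmatrix}.
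\]
Conditions \eqref{eq:ccm} and \eqref{eq:ocm} become
\[
\begin{bmatrix}2a-4&\pm3(a-1)\\ \pm3(a-1)&-9(a-1)^2\end{bmatrix}\le0,
\]
which holds because $2a-4\le-1$. Since $CA=[1,\ 0]$, Theorem~\ref{thm:const}(a) applies. With the observer \eqref{eq:red}, every target trajectory is globally exponentially stabilized at any rate below $1$.

\section{Conclusions}

Applied to the estimate, a single input-to-state bound gives the separation principle for CCM controllers whenever the estimation error decays exponentially and bounds the correction term linearly. For the observer of \cite{ms}, both conditions hold locally under (U), and either can fail globally.

Theorem~\ref{thm:const}(b) restores convergence from all initial states for time-invariant systems with constant metrics and a bounded target. For state-dependent metrics, we have not determined whether the two matrix inequalities and geodesic convexity alone guarantee that some other output feedback is globally stabilizing.

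\end{document}
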